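# The Exact Noise Floor of Sensitive Sparse Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive sparse zeroth-order (ZO) fine-tuning perturbs only $k$ parameters, chosen to carry a fraction $c$ of each squared stochastic gradient norm. Guo et al. (2024) state that $T$ steps reduce the mean squared gradient norm to $O(kL\Delta/(cT))+3\sigma^2$. Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient noise. We show that the correct noise floor is
$$\tau^2=\frac{1-c}{c}\,\sigma^2 .$$
This improves on $3\sigma^2$ for $c>1/4$, and for $c<1/4$ the earlier bound is false. Under weaker assumptions, and with a nonzero perturbation radius, sparse ZO-SGD reaches $\tau^2+\gamma$ in
$$O\Big(\frac{kL\Delta}{c\gamma}+\frac{kL\Delta\sigma^2}{c^2\gamma^2}\Big)$$
steps. No ZO algorithm can go below $\tau^2$ at a cost independent of the model dimension. Our main result is that, for large $k$ and large dimension, this step count is optimal in every parameter among randomized two-point algorithms. The lower bound holds even when the assumptions are imposed on every sample at every point.

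## 1 Introduction

Fine-tuning a large language model (LLM) by backpropagation takes much more memory than running it. ZO methods avoid this cost by estimating gradients from loss values [2]. Their worst-case running time, however, grows linearly with the number of parameters $d$ [3, 4].

**Sensitive Sparse ZO Fine-Tuning.** Guo et al. [1] observe that about 0.1% of the parameters of an LLM carry about half of the squared gradient norm. They perturb only these parameters. Their Theorem 1 states that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le O\Big(\frac{kL\Delta}{cT}\Big)+3\sigma^2. \tag{1}$$
Under the Polyak–Łojasiewicz (PL) condition, it also states linear convergence to an error of $3\sigma^2c/(2L(k+2))$.

**The Role of Gradient Noise.** The last term of (1) does not depend on the quality of the mask. Yet a mask can capture much of a stochastic gradient by capturing only its noise. The proof of (1) misses this effect. It replaces $f(w_{t+1};\xi_t)$ by $F(w_{t+1})$ in expectation, although $w_{t+1}$ depends on the sample $\xi_t$. This leaves a question:

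*What accuracy does a sensitive mask make attainable, and how fast can any ZO method attain it?*

**Our Answer: An Exact Floor and an Optimal Rate.** The attainable accuracy is $\tau^2=(1-c)\sigma^2/c$. In high dimension, sparse ZO-SGD with a suitable learning rate approaches it as fast as any two-point method can.

**Summary of Contributions.**

- We prove convergence to $\tau^2$, and to $\tau^2/(2\mu)$ under the PL condition (Theorem 1). At the value $c\approx1/2$ measured in [1], the floor falls from $3\sigma^2$ to $\sigma^2$.
- We show that $\tau^2$ cannot be lowered at dimension-free cost, even by dense perturbations (Theorem 2).
- We determine the minimax number of two-point steps needed to come within $\gamma$ of the floor, up to an absolute constant (Theorem 3).

## 2 Background and Related Works

### 2.1 Zeroth-Order Optimization

We minimize $F(w)=\mathbb E_\xi f(w;\xi)$ over $\mathbb R^d$, starting at $w_0=0$, with $F(0)-F^*\le\Delta$. An *instance* consists of the losses, the data distribution and a mask $m(w;\xi)\in\{0,1\}^d$ with $k$ ones. Two examples from [1] are a static mask and the *top-$k$ mask*, which selects the entries of $\nabla f(w;\xi)$ of largest magnitude.

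**Definition 1 (Sparse ZO-SGD [1]).** Draw a fresh sample $\xi_t$ and an independent $z_t\sim N(0,I_d)$. Put $\bar z_t=m(w_t;\xi_t)\odot z_t$ and
$$w_{t+1}=w_t-\eta\,\frac{f(w_t+\epsilon\bar z_t;\xi_t)-f(w_t-\epsilon\bar z_t;\xi_t)}{2\epsilon}\,\bar z_t .$$

**Definition 2 (ZO and two-point algorithms).** A *ZO algorithm* is a randomized adaptive procedure that queries exact loss values and returns a point $\hat w$. Queries and output may lie anywhere in $\mathbb R^d$, and masks are free. A *two-point algorithm* chooses two points at each step and receives their losses on one fresh sample.

### 2.2 Sparsity, Bias and Lower Bounds

**Sparse ZO methods.** Qiu and Tong [5] treat noiseless objectives with approximately sparse gradients. Wen et al. [6] obtain a rate with no noise floor when a fixed mask captures a fraction of the *full-batch* gradient. Theorem 2 shows that their assumption cannot be replaced by the per-sample assumption of [1].

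**Biased gradients.** Ajalloeian and Stich [7] analyze SGD with squared bias at most $a\|\nabla F\|^2+\zeta^2$. They obtain the floor $\zeta^2/(1-a)$ and show that it is tight for SGD with a general biased oracle. A masked gradient fits their model with $a=1-c$ and $\zeta^2=(1-c)\sigma^2$. Thus the value $\tau^2$, as an upper bound, also follows from their analysis. Direct substitution gives $k/c^2$ in the $1/T$ term for sample-dependent masks, where Theorem 1 has $k/c$.

Shyam and Bullins [8] prove lower bounds for biased derivative oracles. In our problem the oracle is unbiased and the algorithm may ignore the mask, so those bounds do not apply.

**Lower bounds for stationarity.** Hidden chains of coordinates were developed by Carmon et al. [9] and Arjevani et al. [10]. The closest work to Theorem 3 is by Xia and Yuan [11]. They prove joint lower bounds in dimension and accuracy for dense ZO optimization, with exact values or with Lipschitz samples that may be reused.

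Our proof shares three devices with theirs: separate hidden directions for ordering and for estimation, Gaussian noise features, and simulation from a prefix of the chain. Their results do not concern masks or a noise floor. Our proof must also keep the noise bound and the sparsity constraint valid for every sample, without losing a constant factor in either.

## 3 Reaching the Noise Floor in Sparse ZO Fine-Tuning

### 3.1 Where the Floor Comes From

Suppose the noise has norm $\sigma$ and lies inside the mask, while $\nabla F$ lies outside it. The mask then captures the fraction $\sigma^2/(\sigma^2+\|\nabla F\|^2)$. This is at least $c$ exactly when $\|\nabla F\|^2\le\tau^2$. So below $\tau^2$, a valid mask may be useless. The next theorem shows that above $\tau^2$ it always gives descent.

### 3.2 Theoretical Convergence Rate

The assumptions are listed in Appendix B.1. Assumptions 1 and 4 are mean-square relaxations of those in [1].

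**Theorem 1 (Convergence rate of sparse ZO-SGD).** Let $0<\theta\le1/4$ and $\eta=\theta/(L(k+2))$. Put
$$B=\frac{L\epsilon(k+4)}2,\qquad \Xi=\tau^2+\frac{6\theta\sigma^2}{c}+\frac{6B^2}{\theta c}.$$
Under Assumptions 1 (bounded gradient error), 2 (smoothness) and 4 (sensitive mask),
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{4L(k+2)\Delta}{\theta cT}+\Xi. \tag{2}$$
If Assumption 3 (PL condition) also holds, then
$$\mathbb E F(w_T)-F^*\le\Big(1-\frac{\theta c\mu}{2L(k+2)}\Big)^T\Delta+\frac{\Xi}{2\mu}. \tag{3}$$
Assumption 4 is needed only at the iterates.

The proof is in Appendix B.2. For example, take $c=1/2$, $\theta=1/120$ and $\epsilon\to0$. Then (2) gives $O(kL\Delta/T)+1.1\sigma^2$.

For a target excess $\gamma>0$, choose
$$\theta=\min\Big\{\frac14,\frac{c\gamma}{18\sigma^2}\Big\},\qquad B^2\le\frac{\theta c\gamma}{18},\qquad T\ge\frac{12L(k+2)\Delta}{\theta c\gamma}. \tag{4}$$
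A uniformly random iterate then satisfies $\mathbb E\|\nabla F\|^2\le\tau^2+\gamma$.

## 4 Lower Bounds

We consider two research questions.

- **RQ1:** Can another ZO algorithm go below $\tau^2$?
- **RQ2:** Can another two-point algorithm approach $\tau^2$ faster?

Call an instance *strict* if it satisfies Assumption 2 and, for every $w$ and every $\xi$,
$$\|\nabla f(w;\xi)-\nabla F(w)\|\le\sigma,\qquad \|m(w;\xi)\odot\nabla f(w;\xi)\|^2\ge c\|\nabla f(w;\xi)\|^2 .$$
These are the assumptions of [1], imposed everywhere, with $c$ read as a lower bound on the captured fraction.

### 4.1 RQ1: Exactness of the Floor

**Theorem 2 (The floor is exact).** Let $0<c<1$, $\sigma>0$ and $n=\lfloor (d-k)/\lfloor k/c\rfloor\rfloor\ge1$. Consider any ZO algorithm that makes $N$ loss evaluations, with arbitrary reuse of samples.

(a) There is a strict instance with the top-$k$ mask and initial gap $3\tau^2/L$ on which
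$$\mathbb E\|\nabla F(\hat w)\|^2\ge\tau^2\Big(1-\frac{4(N+1)}{3n}\Big).$$

(b) For $0<\mu\le L$, there is a $\mu$-PL instance on which
$$\mathbb EF(\hat w)-F^*\ge\frac{\tau^2}{2\mu}\Big(1-\frac{N+1}{n}\Big).$$
It is strict, except that the mask inequality is required only on $\{F\le F(0)\}$.

For all learning rates and all $t$, sparse ZO-SGD has $\|\nabla F(w_t)\|^2=\tau^2$ in (a) and $F(w_t)-F^*=\tau^2/(2\mu)$ in (b). At its iterates, the mask is the top-$k$ mask and captures exactly the fraction $c$.

The proof is in Appendix B.3. The last assertion shows that (1) fails for $c<1/4$. It also shows that the PL bound of [1] fails for every $c<1$ once $k$ is large.

Theorems 1 and 2 give a sharp rule for choosing a mask. When $L\Delta\ge3\tau^2$, a target $\mathbb E\|\nabla F\|^2\le\varepsilon^2$ has dimension-free cost if $c>\sigma^2/(\sigma^2+\varepsilon^2)$. It does not if $c<\sigma^2/(\sigma^2+\varepsilon^2)$.

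### 4.2 RQ2: Optimality of the Rate

Let $T^*(\gamma)$ be the least number of steps with which some two-point algorithm guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\tau^2+\gamma$ on all strict instances.

**Theorem 3 (Minimax complexity).** There is an absolute constant $C_0$ with the following property. Let $0<c\le1$, $\sigma\ge0$, $\gamma>0$ and $X=(L\Delta+\sigma^2)/(c\gamma)$. Suppose that
$$\tau^2+\gamma\le L\Delta/C_0,\qquad k\ge C_0X^3\log X,\qquad d\ge k^4 .$$
Then
$$T^*(\gamma)=\Theta\Big(\frac{kL\Delta}{c\gamma}+\frac{kL\Delta\sigma^2}{c^2\gamma^2}\Big),$$
with absolute constants. The lower bound holds with a static mask known in advance.

The upper bound is (4). The lower bound is proved in Appendix B.4. It places a hard chain inside the mask, and places outside the mask a hidden gradient almost as large as the sparsity constraint allows. Two features make this possible.

- **The chain has no stationary point.** Its gradient can therefore support the extra unmasked gradient everywhere. This produces the factors $1/c$.
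- **The chain's gradient is nearly orthogonal to every noise vector at every point.** We arrange this with norms adapted to the data set. With high probability they equal the Euclidean norm at every query, so they reveal nothing.

## 5 Conclusion

A mask that captures a fraction $c$ of each squared stochastic gradient norm allows dimension-free ZO optimization down to $(1-c)\sigma^2/c$, and no further. In the regime of Theorem 3, sparse ZO-SGD approaches this level at the optimal two-point rate.

Theorem 3 does not cover small $k$ or more than two evaluations per sample, and we have not optimized its size conditions. Under the PL condition, our lower bound concerns only the floor, with sparsity assumed on the initial sublevel set.

# Appendix

Appendix A collects notation. Appendix B states the assumptions and proves the theorems.

## A Notations

| Symbol | Explanation |
|---|---|
| $f,\ F,\ F^*$ | sample loss, mean loss, infimum of $F$ |
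| $k,\ c$ | mask size and captured fraction |
| $\tau^2,\ \gamma$ | floor $(1-c)\sigma^2/c$ and target excess |
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\Pi_S$ | orthogonal projection onto $S$ |
| $C,\ O(\cdot)$ | absolute constants, which may change between lines |

Other symbols are local to the proof in which they appear.

## B Theoretical Convergence Rate and Lower Bounds

### B.1 Assumptions

Throughout, $\nabla F=\mathbb E_\xi\nabla f$.

**Assumption 1 (Bounded gradient error).** For all $w$, $\mathbb E_\xi\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness).** Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 3 (PL condition).** For some $0<\mu\le L$ and all $w$, $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$.

**Assumption 4 (Sensitive mask).** For all $w$, $\mathbb E_\xi\|m(w;\xi)\odot\nabla f(w;\xi)\|^2\ge c\,\mathbb E_\xi\|\nabla f(w;\xi)\|^2$.

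### B.2 Proof for Theorem 1

Fix $w=w_t$ and $\xi=\xi_t$. Let $g=\nabla f(w;\xi)$, let $P$ project onto the mask, and put $a=\|Pg\|$ and $\nu=\|g-\nabla F(w)\|$.

By smoothness, the gradient estimate is $\hat g=(\langle g,\bar z\rangle+e)\bar z$ with $|e|\le L\epsilon\|\bar z\|^2/2$. We use the Gaussian moments
$$\mathbb E\langle g,\bar z\rangle^2\|\bar z\|^2=(k+2)a^2,\quad \mathbb E\|\bar z\|^4=k(k+2),\quad \mathbb E\|\bar z\|^6=k(k+2)(k+4).$$
By Cauchy–Schwarz, $\mathbb E_z\hat g=Pg+b$ with $b=Pb$ and $\|b\|\le(\mathbb Ee^2)^{1/2}\le B$. By Minkowski's inequality, $\mathbb E_z\|\hat g\|^2\le(k+2)(a+B)^2$.

We also have $\langle\nabla F,Pg\rangle\ge a^2-a\nu$ and $\|P\nabla F\|\le a+\nu$. Smoothness of $F$ therefore gives
$$\begin{aligned}\frac2\eta\big(F(w)-\mathbb E_zF(w_{t+1})\big)&\ge2a^2-2a\nu-2(a+\nu)B-\theta(a+B)^2\\&\ge(1-2\theta)a^2-(1+\theta)\nu^2-3B^2/\theta .\end{aligned}$$
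The second line uses $\theta\le1/4$ and
$$2a\nu\le a^2+\nu^2,\qquad 2(1+\theta)aB\le\theta a^2+(1+\theta)^2B^2/\theta,\qquad 2\nu B\le\theta\nu^2+B^2/\theta .$$

Now average over $\xi$. Assumption 4 gives $\mathbb Ea^2\ge c(\|\nabla F\|^2+\mathbb E\nu^2)$, and Assumption 1 gives $\mathbb E\nu^2\le\sigma^2$. Since $(1+\theta)/(1-2\theta)\le1+6\theta$,
$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-\frac{\eta(1-2\theta)c}{2}\big(\|\nabla F(w_t)\|^2-\Xi\big).$$
Summing over $t$ and using $1-2\theta\ge1/2$ proves (2).

Under Assumption 3, the gap $D_t=\mathbb EF(w_t)-F^*$ satisfies $D_{t+1}\le(1-\alpha)D_t+\alpha\Xi/(2\mu)$, where $\alpha=\eta(1-2\theta)c\mu\in(0,1)$. Unrolling proves (3). ∎

### B.3 Proof for Theorem 2

**Lemma 1 (A hidden center).** Let $y^*$ be uniform on the sphere of radius $r>0$ in $\mathbb R^n$. An algorithm observes $N$ adaptively chosen inner products with $y^*$ and returns $\hat y$. Then
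$$\mathbb E\|\hat y-y^*\|^2\ge r^2\Big(1-\frac{N+1}n\Big),\qquad \mathbb P\Big(\|\hat y-y^*\|\le \frac r2\Big)\le\frac{4(N+1)}{3n}.$$

*Proof.* We may assume $N<n$. Treat $\hat y$ as one more query. Orthonormalize the queries in order, replacing a dependent query by a new direction.

Given the coordinates observed so far, the rest of $y^*$ is uniform on a sphere in their orthogonal complement. By induction, the span $S$ of the $N+1$ directions satisfies $\mathbb E\|\Pi_Sy^*\|^2=(N+1)r^2/n$. Now use $\|\hat y-y^*\|^2\ge r^2-\|\Pi_Sy^*\|^2$ and Markov's inequality. ∎

For $h\ge0$ and $\|y^*\|=4h/L$, define the Huber function
$$H_h(y)=\begin{cases}\frac L4\|y-y^*\|^2,&\|y-y^*\|\le2h/L,\\ h\|y-y^*\|-h^2/L,&\text{otherwise.}\end{cases}$$
It is nonnegative and $L/2$-smooth, with $H_h(0)=3h^2/L$. Its gradient has norm at most $h$, with equality when $\|y-y^*\|\ge\|y^*\|/2$. Its value depends on $y^*$ only through $\langle y,y^*\rangle$.

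*Proof of Theorem 2.* Write $w=(x,y)$ with $x\in\mathbb R^k$, and let the mask select $x$. Put $J=\lfloor k/c\rfloor$, so that $J>k(1-c)/c$. Let $A$ be an $n\times(d-k)$ matrix whose rows have disjoint supports of size $J$, with nonzero entries $J^{-1/2}$. Take two equally likely samples,
$$f(w;\pm)=H_\tau(Ay)\pm\frac{\sigma}{\sqrt k}\sum_{i=1}^kx_i .$$

The noise and the masked gradient both have norm $\sigma$. The unmasked gradient has norm at most $\tau$, so the instance is strict. Each unmasked entry has magnitude at most $\tau/\sqrt J<\sigma/\sqrt k$, so the mask is the top-$k$ mask. Draw $y^*$ uniformly and apply Lemma 1. Some fixed $y^*$ then satisfies (a).

For (b), replace $H_\tau(Ay)$ by $\frac\mu2\|Ay-y^*\|^2$, with $\|y^*\|=\tau/\mu$. Then $\|\nabla F\|^2=2\mu F$, which is at most $\tau^2$ on the initial sublevel set. Apply Lemma 1 again.

In both cases sparse ZO-SGD never changes $y$, and $\|\nabla F\|=\tau$ at $y=0$. ∎

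### B.4 Proof for Theorem 3

We first construct the adapted norms and the chain. We then bound the cost of one stage and assemble the instance.

#### B.4.1 Norms adapted to the noise

Let $\zeta_1,\dots,\zeta_n$ be vectors in a Euclidean space, and let $\kappa>0$. Define $\|\cdot\|_\kappa$ as the dual of the norm given by
$$\|g\|_{*}^2=\max\Big\{\|g\|^2,\ \tfrac12\|g\|^2+\kappa^{-2}\max_i\langle\zeta_i,g\rangle^2\Big\}.$$
For $\kappa'\le\kappa$ we have $\|x\|_{\kappa'}\le\|x\|_\kappa\le\|x\|$.

**Lemma 2 (Adapted norms).** The function $\frac12\|x\|_\kappa^2$ has a 2-Lipschitz gradient $g(x)$. Moreover:

(a) if $|\langle\zeta_i,x\rangle|\le\kappa\|x\|/2$ for all $i$, then $\|x\|_\kappa=\|x\|$;

(b) $\|g(x)\|\le\|x\|_\kappa$, and $|\langle\zeta_i,g(x)\rangle|\le\kappa\|x\|_\kappa$ for all $i$;

(c) $\|x\|_{\kappa'}\le\|g(x)\|+(\kappa'/\kappa)\|x\|_\kappa$ for all $\kappa'>0$.

*Proof.* The function $\frac12\|\cdot\|_*^2$ is $\frac12$-strongly convex, so its conjugate is 2-smooth.

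In (a) we have $\|x\|_*=\|x\|$. Hence $\|x\|^2\le\|x\|_\kappa\|x\|$, which gives the claim. Part (b) follows from the identity $\|g(x)\|_*=\|x\|_\kappa$.

For (c), note that $x$ is a subgradient of $\frac12\|\cdot\|_*^2$ at $g=g(x)$. It is therefore a convex combination of $g$ and the vectors $g/2+\kappa^{-2}\langle\zeta_i,g\rangle\zeta_i$. Apply the triangle inequality, part (b), and $\|\zeta_i\|_{\kappa'}\le\kappa'$. ∎

#### B.4.2 A chain with no stationary point

Let $M\ge2$ be even and $p\ge2M$. Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^p$. Fix the following data:

- orthonormal vectors $v_1,\dots,v_M\in\mathbb R^p$, with span $V$;
- vectors $u_1,\dots,u_M\in\mathbb R^p$ with $1\le\|u_j\|\le2$, with span $U$;
- finitely many vectors $\zeta_i=(\zeta_i',\zeta_i'')$ with $\|\Pi_{V\times U}\zeta_i\|\le\kappa$.

Let $x'_\perp=\Pi_{V^\perp}x'$ and $x''_\perp=\Pi_{U^\perp}x''$. On $V^\perp$ and $U^\perp$, use the adapted norms built from the projections of the $\zeta_i'$ and the $\zeta_i''$ respectively. Let $R=K\sqrt M$, where the absolute constant $K\ge1$ is chosen below. Put
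$$Z(x)=\big((\langle v_j,x'\rangle)_{j\le M},\ \Pi_Ux'',\ \|x'_\perp\|_\kappa,\ \|x''_\perp\|_\kappa,\ \|x''_\perp\|_{\kappa/R}\big).$$
A superscript $\circ$ sets the last entry of such a vector to zero. Define
$$s=\sqrt{1+\|Z^\circ\|^2/R^2},\qquad \omega=Z/s=(z,a,r_1,r_2,r_3).$$
Then $\|\omega^\circ\|\le R$ and $r_3\le r_2$.

**The coupling term.** Fix a smooth nondecreasing function $b$ with $b=0$ on $(-\infty,0]$, $b=1$ on $[1,\infty)$ and $b'\le2$. Since $1-b\ge0$ and $b''$ is bounded, $(b')^2\le C(1-b)$. Let $\Phi(t)=1/(1+e^{-t})$, $\rho_*=10^{-3}$ and $\lambda=10^{-5}$. Set
$$b_j=b(z_j-2),\quad \pi_j=(1-b_j)\prod_{i<j}b_i,\quad q=\sqrt{1+\|a\|^2+r_3^2},\quad \rho_j=\frac{\langle u_j,a\rangle}q,$$
$$\psi_j=\rho_j+\rho_*\,b(2\rho_j/\rho_*-1)\,\Phi(z_j),\qquad Q=\sum_j\pi_j\psi_j .$$

Clearly $|Q|\le3$. We claim that $\|\nabla Q\|$ and $\|\nabla^2Q\|$ are at most an absolute constant $C_1$.

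Regard the $b_i$ as success probabilities of independent coins. Then $\pi_j$ is the probability that coin $j$ is the first to fail. For fixed signs $\varsigma_j$, the function $\sum_j\varsigma_j\pi_j$ is multilinear in the $b_i$. Its derivative in $b_l$ has magnitude at most $2\prod_{j<l}b_j$. For $i<l$, its mixed derivative in $b_i,b_l$ has magnitude at most $2\prod_{j<l,\,j\ne i}b_j$.

Now differentiate in $z$ and use $(b')^2\le C(1-b)$. The squared gradient is at most $C\sum_l\pi_l\le C$. The diagonal entries of the Hessian are bounded. The squares of the off-diagonal entries sum to at most
$$C\sum_{i<l}\mathbb P(i\text{ and }l\text{ are the first two failures})\le C .$$
Choosing the signs shows that, along any unit direction, $\sum_j|\partial\pi_j|\le C$ and $\sum_j|\partial^2\pi_j|\le C$. Each $\psi_j$ is bounded together with its first two derivatives. The claim follows from the product rule.

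**The chain.** Choose a nondecreasing, twice continuously differentiable function $W_0$ such that

- $W_0=0$ on $[-1,1]$, and $W_0$ is constant on $[4,\infty)$;
- $W_0'\ge C_1+1$ on $[2,3]$;
- $W_0'(t)=C_1+1+\lambda|t|$ for $t\le-2$.

Write $t_-=\min\{t,0\}$. Both $W_0(t)$ and $|W_0(t)-tW_0'(t)-\lambda t_-^2/2|$ are bounded above by an absolute constant $C_2$. Put $W(t)=W_0(t)+(3C_2+8)\,b(t-2)$ and
$$\Gamma(\omega)=(2C_2+7)M-\sum_jW(z_j)-Q+\frac\lambda2(\|a\|^2+r_2^2),\qquad G(x)=C_3\,s\,\Gamma(\omega).$$

**Lemma 3 (Geometry of the chain).** There are absolute constants $K$, $C_3$ and $\ell\ge1$ such that, for all $x$:

(a) $G$ is $\ell$-smooth and $0\le G(0)\le\ell M$;

(b) $1\le\|\nabla G(x)\|\le\ell\sqrt M$;

(c) $|\langle\zeta_i,\nabla G(x)\rangle|\le\ell\kappa\sqrt M$ for all $i$;

(d) $G(x)\ge0$ if $z_j\le1$ for all $j>M/2$.

*Proof.* We take $C_3=1$ and rescale at the end. Let $E=\Gamma-\langle\nabla\Gamma,\omega\rangle$ and $e=E/R^2$. The definitions give
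$$E=-\frac\lambda2\big(\|z_-\|^2+\|a\|^2+r_2^2\big)+O(M+R),$$
with a constant independent of $K$. Fix $K$ so large that the last term has magnitude at most $\lambda R^2/6$. Then
$$|e|\le\lambda,\qquad \lambda':=\lambda+e\in[\lambda/3,\,2\lambda].$$

*Upper bounds.* As a function of $Z$,
$$\nabla_ZG=\nabla\Gamma(\omega)+e\,\omega^\circ,\qquad \nabla_Z^2G=s^{-1}J^\top\nabla^2\Gamma(\omega)J+E\,\nabla^2_Zs, \tag{5}$$
where $J=I-\omega(\omega^\circ)^\top/R^2$. Since $\|J\|\le3$ and $\|\nabla_Z^2s\|\le R^{-2}$, this gradient is $O(R)$ and this Hessian is $O(1)$.

The derivative in each of the three norm entries of $Z$ is at most $C$ times that entry. Each norm is 1-Lipschitz. By Lemma 2, its Hessian is almost everywhere at most $2$ divided by its value. Moreover, $G$ is twice continuously differentiable in the linear entries and the squared norms, so $\nabla_xG$ is locally Lipschitz. The chain rule gives $\|\nabla_x^2G\|\le C$ almost everywhere. With $G(0)=(2C_2+7)M$, this proves (a).

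Let $g_1,g_2,g_3$ be the gradients from Lemma 2 for the three norms, evaluated at $x'_\perp/s$, $x''_\perp/s$ and $x''_\perp/s$. By (5), $\nabla_xG$ is the sum of a vector in $V\times U$ of norm $O(R)$ and bounded multiples of $g_1,g_2,g_3$. Lemma 2(b) now gives (c) and the upper bound in (b).

Under the hypothesis of (d), $\sum_jW(z_j)\le(2C_2+4)M$. Hence $\Gamma\ge3M-3\ge0$.

*Lower bound on the gradient.* By (5),
$$\langle v_j,\nabla_{x'}G\rangle=-W'(z_j)-\partial_{z_j}Q+ez_j. \tag{6}$$
If some $z_j$ lies in $(-\infty,-2]\cup[2,3]$, then (6) is at most $-1+3\lambda$.

If every $z_j$ exceeds $3$, then $Q$ vanishes nearby and $E\le(2C_2+7)M-(2C_2+8)M=-M$. So (6) is at most $-3/K^2$.

Otherwise, let $j$ be the first index with $|z_j|<2$. Then $Q=\psi_j$ nearby. If $\rho_j\ge\rho_*$, then (6) is at most $-\rho_*/10+2\lambda\le-\lambda$, because $\Phi'\ge1/10$ on $[-2,2]$.

It remains to treat $\rho_j<\rho_*$. With $\alpha=\partial\psi_j/\partial\rho_j\in[1,5]$,
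$$\nabla_{x''}G=\lambda'(a+g_2)-\frac\alpha q\Big(I-\frac{aa^\top}{q^2}\Big)u_j+\frac{\alpha\rho_j}{q^2}\,g_3 .$$
The last two terms are orthogonal, and their sum has norm at most $15/q$. Lemma 2(c) gives $r_3\le\|g_2\|+1$. Since $a\perp g_2$, it follows that $\|a+g_2\|\ge q-2$.

If $\lambda q^2\ge180$, then $\|\nabla_{x''}G\|\ge\lambda q/6-15/q\ge\sqrt\lambda$.

If $\lambda q^2<180$, use
$$\langle u_j,\nabla_{x''}G\rangle=\lambda'q\rho_j-\frac\alpha q\big(\|u_j\|^2-\rho_j^2\big).$$
For $\rho_j<-1/2$ this is at most $-\lambda/6$. For $-1/2\le\rho_j<\rho_*$ it is at most $(360\rho_*-3/4)/q\le-\lambda$.

In all cases $\|\nabla G\|$ is at least a positive absolute constant. Choose $C_3$ to make that constant $1$. ∎

#### B.4.3 The cost of one stage

**Lemma 4 (Learning one direction).** For every $A\ge1$ there is $a_0\in(0,1)$ with the following property. Let $u\sim N(0,2I_p/p)$ and $\beta\ge0$. In each round, a learner adaptively chooses a Euclidean space $S$ of dimension at most two and a linear map $D:S\to\mathbb R^p$ with $\|D\|\le A$. It observes $D^\top u+\beta\zeta$, with fresh $\zeta\sim N(0,I_S/(2p))$.

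After at most $a_0p(1+\beta^2)$ rounds, any output $\hat e$ with $\|\hat e\|\le1$ satisfies
$$\mathbb P(\langle u,\hat e\rangle>\rho_*/2)\le2e^{-a_0p}.$$

*Proof.* Let $\bar u=\sqrt{p/2}\,u$. After $N$ rounds its posterior is $N(\hat u,\Sigma)$, with $0\preceq\Sigma\preceq I$ and $\operatorname{rank}(I-\Sigma)\le2N$. If $\beta>0$, each round adds $4DD^\top/\beta^2$ to the precision matrix. Therefore
$$\operatorname{tr}(I-\Sigma)\le\min\{2N,\ 8A^2N/\beta^2\}\le10A^2a_0p .$$

Evaluate $\mathbb Ee^{\|\bar u\|^2/4}=2^{p/2}$ by conditioning on the observations. This gives
$$1=\mathbb E\Big[\det(2I-\Sigma)^{-1/2}e^{\hat u^\top(I-\Sigma/2)^{-1}\hat u/4}\Big]\ge\mathbb E\,e^{\|\hat u\|^2/4-\operatorname{tr}(I-\Sigma)/2}.$$

Put $t=\rho_*/(4\sqrt2)$. By Markov's inequality, $\|\hat u\|>t\sqrt p$ has probability at most $e^{5A^2a_0p-t^2p/4}$. Given the observations, $\langle\bar u-\hat u,\hat e\rangle>t\sqrt p$ has probability at most $e^{-t^2p/2}$. Outside these two events, $\langle u,\hat e\rangle\le\rho_*/2$. Take $a_0$ small enough. ∎

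#### B.4.4 The hard instance

**Parameters.** Put $p=\lfloor k/2\rfloor$ and
$$\delta^2=4c\gamma,\qquad \bar\sigma=\frac\sigma\delta,\qquad \nu=\frac{2\ell\delta}L,\qquad h^2=\frac{1-c}c\Big(\sigma^2+\frac{\delta^2}2\Big).$$
Let $M$ be the largest even integer not exceeding $L\Delta/(8\ell^2\delta^2)$. Set $\beta=0$ if $\bar\sigma^2\le1/2$, and $\beta^2=\bar\sigma^2-1/20$ otherwise. Let $\kappa=1/(100\ell(M+\beta^2))$.

For large $C_0$, the hypotheses give $M\ge2$, $h^2\le L\Delta/12$ and $M+\beta^2\le X$. Since $R^2/\kappa^2=O(X^3)$, they also give
$$p\kappa^2/R^2\ge C'\log p, \tag{7}$$
where $C'$ can be made as large as needed by increasing $C_0$.

**Losses.** Independently draw:

- a uniform orthonormal frame $v_1,\dots,v_M$;
- vectors $u_j\sim N(0,2I_p/p)$;
- a uniform center $y^*\in\mathbb R^{d-k}$ for $H_h$;
- $n=p^7$ vectors $\hat\zeta_i=(\zeta_i^0,\zeta_i^1,\zeta_i)\sim N(0,I_{2p+2}/(2p))$, where $\zeta_i\in\mathbb R^{2p}$.

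Call the draw *admissible* if, for all $i$ and $j$,
$$1\le\|u_j\|\le2,\qquad \big|\|\zeta_i\|^2-1\big|\le\kappa,\qquad|\zeta_i^1|\le\kappa,\qquad\|\Pi_{V\times U}\zeta_i\|\le\kappa .$$
By (7) and chi-square tail bounds, this fails with probability at most $p^{-3}$.

Let $\Lambda(t)=t$ for $t\ge0$, and extend it to $t<0$ by $\Lambda'(t)=\max\{0,1+t/\Delta\}$. Put $s_0(x)=\sqrt{1+\|x\|^2/R^2}$ and $\mathcal E(x)=(R,s_0(x),x)$.

The mask selects the first $k$ coordinates of $w$. Write the first $2p$ of them as $\nu x$, and write $y$ for the unmasked coordinates. The samples $(i,\pm)$ are uniform, with losses
$$f(w;i,\pm)=\Lambda\big(\delta\nu\,G(x)+H_h(y)\big)\pm\delta\nu\beta\,\langle\hat\zeta_i,\mathcal E(x)\rangle .$$
The first term is $F(w)$.

**Step 1: An admissible draw gives a strict instance.** We have $F\ge-\Delta/2$ and
$$F(0)\le2\ell^2\delta^2M/L+3h^2/L\le\Delta/2 .$$
The smoothness constant of $F$ is at most $L/2+(\delta^2\ell^2M+h^2)/\Delta\le3L/4$. The noise term adds at most $\delta\beta\kappa/\nu\le L/4$.

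The gradient noise is $\delta\chi$, where $\chi=\pm\beta(\zeta_i+\zeta_i^1\nabla s_0)$. Admissibility and Lemma 3 give, at every point,
$$\big|\|\chi\|^2-\beta^2\big|\le5\beta^2\kappa\le\tfrac1{20},\qquad|\langle\chi,\nabla G\rangle|\le2\ell\beta\kappa\sqrt M\le\tfrac1{100}.$$
Thus the noise has norm at most $\sigma$.

The masked gradient is $\delta(\Lambda'\nabla G+\chi)$, with $\Lambda'\in[0,1]$. We claim that
$$\|\Lambda'\nabla G+\chi\|^2\ge(\Lambda')^2(\bar\sigma^2+\tfrac12).$$
If $\beta=0$, this follows from $\|\nabla G\|\ge1$. Otherwise the left side is at least $(\Lambda')^2+\bar\sigma^2-\frac12$. That quantity exceeds the right side by $(\bar\sigma^2-\frac12)(1-(\Lambda')^2)\ge0$.

The unmasked gradient has squared norm at most $(\Lambda')^2h^2$. By the claim, this is at most $(1-c)/c$ times the squared norm of the masked gradient. So the instance is strict.

**Step 2: Points that reveal little.** Write $\bar x=x/s_0(x)$ and $e(x)=\bar x''/\sqrt{1+\|\bar x''\|^2}$. Call $x$ *$j$-blind* if:

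1. $|\langle\zeta_i',x'_\perp\rangle|\le\frac\kappa{2R}\|x'_\perp\|$ and $|\langle\zeta_i'',x''_\perp\rangle|\le\frac\kappa{2R}\|x''_\perp\|$ for all $i$;
2. $|\langle v_l,\bar x'\rangle|\le1$ for all $l\ge j$;
3. $\langle u_j,e(x)\rangle\le\rho_*/2$.

By condition 1 and Lemma 2(a), all three adapted norms are Euclidean at $x$. Condition 2 gives $W(z_l)=0$ for $l\ge j$ and $\pi_l=0$ for $l>j$. Condition 3 gives $\psi_j=\rho_j$. Hence, at a $j$-blind point,
$$G(x)=G_j(x)+\langle u_j,\varphi_j(x)\rangle,\qquad \varphi_j(x)=-C_3\,s_0(x)\,e(x)\prod_{l<j}b(\langle v_l,\bar x'\rangle-2). \tag{8}$$
Here $G_j$ collects the remaining terms, written with Euclidean norms. Both $G_j$ and $\varphi_j$ are defined for all $x$ and depend only on $(u_l,v_l)_{l<j}$.

We next show that, for all points $x_1,x_2$ and reals $\alpha_1,\alpha_2$,
$$\|\alpha_1\varphi_j(x_1)+\alpha_2\varphi_j(x_2)\|\le A\,\|\alpha_1\mathcal E(x_1)+\alpha_2\mathcal E(x_2)\|, \tag{9}$$
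with $A$ an absolute constant. Write $\varphi_j=s_0\Psi(x/s_0)$. The map $\Psi$ is bounded and Lipschitz with absolute constants, because $\prod_{l<j}b_l=1-\sum_{l<j}\pi_l$.

If $\alpha_1\alpha_2\ge0$, then (9) follows from $\|\varphi_j\|\le Cs_0$ and the second coordinate of $\mathcal E$.

For opposite signs, consider
$$\tilde\varphi(t,x)=t\varphi_j(x/t)=\tilde s\,\Psi(x/\tilde s),\qquad \tilde s=\sqrt{t^2+\|x\|^2/R^2},\quad t>0 .$$
We have $\|x/\tilde s\|\le R$, $|\partial_t\tilde s|\le1$ and $\|\nabla_x\tilde s\|\le1/R$. So $\tilde\varphi$ has $t$-derivative $O(R)$ and $x$-derivative $O(1)$. Compare its values at $(|\alpha_1|,|\alpha_1|x_1)$ and $(|\alpha_2|,|\alpha_2|x_2)$. The left side of (9) is then at most $C(R|\alpha_1+\alpha_2|+\|\alpha_1x_1+\alpha_2x_2\|)$, as required.

**Step 3: A simulated run.** Take $a_0$ from Lemma 4 for this $A$, and put $n_0=\lfloor a_0p(1+\beta^2)\rfloor$. Consider any two-point algorithm with $T=Mn_0/2\le p^2$ steps. Divide the steps into $M/2$ epochs of length $n_0$. Treat the output as a query in epoch $M/2+1$.

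Some sample index repeats with probability at most $T^2/n\le p^{-3}$. Conditional on no repetition, relabeling and symmetry let us assume that step $t$ uses the sample $(t,+)$.

In the *simulated run*, answer a query $(x,y)$ at step $t$ of epoch $j$ by
$$\delta\nu\big[G_j(x)+\langle u_j,\varphi_j(x)\rangle+\beta\langle\hat\zeta_t,\mathcal E(x)\rangle\big]+H_h(y).$$
This is defined for every draw, admissible or not. Fix one query in epoch $j$ of this run. We bound the probability that it violates each condition of $j$-blindness.

*Condition 1.* Condition on all $u_l$, all $v_l$, $y^*$ and the algorithm's seed. The answers at step $t$ depend on $\hat\zeta_t$ only through its projection onto $S_t=\operatorname{span}\{\mathcal E(x_1),\mathcal E(x_2)\}$, where $x_1,x_2$ are that step's queries. This space is determined by earlier steps. So the projection is conditionally Gaussian, in dimension at most two, with covariance $I/(2p)$.

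Given all these projections, the query is fixed. The remaining part of each $\hat\zeta_i$ is then a centered Gaussian with covariance at most $I/(2p)$. Bounding both parts, condition 1 fails with probability at most $Cn\exp(-p\kappa^2/(CR^2))$.

*Condition 2.* Given $v_1,\dots,v_{j-1}$, the query is independent of the later vectors. Each later vector is uniform on the unit sphere of a space of dimension at least $p/2$. Since $\|\bar x'\|\le R$, the failure probability is at most $2M\exp(-p/(4R^2))$.

*Condition 3.* Condition on everything except $u_j$ and the noise vectors of epoch $j$. Earlier epochs are then fixed. By (9), there is a linear map $D:S_t\to\mathbb R^p$ with $\|D\|\le A$ and $D\mathcal E(x_i)=\varphi_j(x_i)$ for $i=1,2$. Both answers at step $t$ are functions of $D^\top u_j+\beta\Pi_{S_t}\hat\zeta_t$. Lemma 4 bounds the failure probability by $2e^{-a_0p}$.

By (7) and a union bound, all $2T+1$ queries are blind for their epochs, except with probability $p^{-3}$.

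Finally, the simulated answers depend on $y^*$ only through $2T$ inner products. By Lemma 1 and $d\ge k^4$, the output satisfies $\|\nabla H_h(\hat y)\|=h$, except with probability
$$\frac{4(2T+1)}{3(d-k)}\le\frac1{2p^2}.$$
When $h=0$, the equality holds trivially.

**Step 4: Conclusion.** With probability at least $1-p^{-2}$, the draw is admissible and all the good events of Step 3 occur. Lemma 3(d) then gives $G\ge0$ at every query, so $\Lambda$ acts as the identity there. By (8) and induction on the steps, the real and simulated runs coincide. At the output,
$$\|\nabla F(\hat w)\|^2\ge\delta^2+h^2=\tau^2+\frac{1+c}{2c}\,\delta^2\ge\tau^2+2\gamma .$$

Since $\tau^2/\gamma+2\le X+2<p^2$, some admissible draw satisfies
$$\mathbb E\|\nabla F(\hat w)\|^2\ge(1-p^{-2})(\tau^2+2\gamma)>\tau^2+\gamma .$$
By Step 1, that draw is a strict instance. Therefore
$$T^*(\gamma)>\frac{Mn_0}2\ge\frac1C\cdot\frac{kL\Delta}{c\gamma}\Big(1+\frac{\sigma^2}{c\gamma}\Big).$$
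Together with (4), this proves Theorem 3. ∎
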